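\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lo}{\mathsf{L}_{\mathrm{opt}}}
\newcommand{\Lu}{\mathsf{L}_{\mathrm{unif}}}
\newcommand{\pf}{\psi^{\mathrm{fix}}}
\newcommand{\ps}{\psi^{\mathrm{seq}}}
\newcommand{\Mf}{\mathcal{M}^{\mathrm{fix}}}
\newcommand{\Ms}{\mathcal{M}^{\mathrm{seq}}}
\newcommand{\op}{\mathrm{op}}

\title{Minimax Response Optimization with Sparse Interactions:\\
Fixed and Sequential Designs under Heredity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse models with two-way interactions are often fitted in order to choose the
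best setting of the factors. We determine, up to logarithmic factors, how well
this choice can be made from $n$ runs under strong, weak and no heredity.
Suppose that there are $r_1$ main effects and $r_2$ interactions, and that the
heredity condition makes $K$ interactions among $V$ factors eligible. In units
of $\sigma/\sqrt n$, the minimax shortfall of the chosen setting is
$r_1+\min(r_2,\sqrt{VK})$ for the best fixed design and
$r_1+\min(r_2,\sqrt{Vr_2})$ for the best sequential design. The same rates
hold for estimating the response surface in the supremum norm. It follows that
(i) strong heredity, which saves at most a logarithm under squared error, can
here save a factor $r_1$ in run size; (ii) sequential designs can beat all fixed
designs by a polynomial factor, and do as well as if the active effects were
known; (iii) weak heredity can save a polynomial factor for fixed designs, but
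never for sequential ones. We also construct one sequential procedure that
attains these rates without knowing the heredity condition, $r_1$ or $r_2$.
\end{abstract}

\noindent\emph{MSC:} Primary 62C20; secondary 62K20, 62L05.\\
\emph{Keywords:} minimax rate, heredity condition, response surface, sequential
design, simple regret, cut norm, adaptive estimation.

\section{Introduction}

Experiments with many factors are common in engineering, biology and online
testing. When the runs are too few to estimate every two-way interaction, the
analysis usually rests on sparsity and on effect heredity \citep{HW92,Chi96}.
Under strong heredity an interaction can be active only if both of its parent
main effects are active; under weak heredity one active parent is enough.
\citet{YY18} found the minimax rates under these conditions for the averaged
squared error on a given, well-conditioned design; see also \citet{SWJ18}. With
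$p$ factors, $r_1$ active main effects, and $r_2$ active interactions out of $K$
eligible ones, their rate is
\begin{equation}\label{eq:YY}
\frac{\sigma^2}{n}\Big(r_1\log\frac{ep}{r_1}+r_2\log\frac{eK}{r_2}\Big).
\end{equation}
Heredity enters only through a logarithm. Choosing the runs sequentially cannot
save more than a logarithm either, because Assouad's lemma gives a squared
coefficient error of order at least $\sigma^2(r_1+r_2)/n$ for every design with
bounded factors \citep[cf.][]{ACD13}.

However, the purpose of such an experiment is often to find a setting of the
factors with a nearly maximal response, and sequential experimentation has been
recommended for this purpose since \citet{BW51}. The averaged error does not
settle this problem. The recommended setting is a single point, selected from
the data, at which many small coefficient errors may add up. We therefore ask
what heredity and sequential design are worth when the goal is to find the best
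setting.

The relevant earlier work comes mainly from the bandit literature and is of two
kinds: \emph{linear models} and \emph{low-rank quadratic models}. For a linear
model with $s$ active terms out of $N$, \citet{HLW20} bound the shortfall by the
$l_1$ error of the Lasso, which is of order $s/\sqrt n$ up to a logarithm. The
method of \citet{APS12} gives roughly $\sqrt{sN/n}$. Without sparsity,
\citet{MXJ26} show that adaptive sampling gains at most logarithmic factors for
linear functions on the cube, and they construct an action set on which it gains
a polynomial factor. \citet{PY26} study the number of feedback rounds in a
sparse pure exploration problem. For quadratic forms of low rank on the
Euclidean ball, \citet{LH21} and \citet{Hua21} obtain a polynomial gain from
adaptivity, the latter by the noisy power method \citep{HP14}. Our interaction
matrices may have full rank, and the leading eigenvector does not determine the
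maximum over the cube.

To our knowledge, the minimax rate for this problem was not known under any of
the three heredity conditions. We obtain it up to logarithmic factors, for both
fixed and sequential designs. For example, under strong heredity with
$r_2=r_1^{3/2}$, every fixed design needs about
$\sigma^2r_1^{3}/\varepsilon^2$ runs to come within a small $\varepsilon$ of the
maximum, so the Lasso bound cannot be improved for such designs. For sequential
designs, about $\sigma^2r_1^{5/2}/\varepsilon^2$ runs are necessary and
sufficient. In every regime the sequential rate equals the rate for an
experimenter who is told which effects are active. No signal strength is
assumed, so this holds even when the active effects are too small to be
identified.

Our procedure repeatedly searches for a contrast on which the current fit is
wrong, and corrects the fit there. This outer loop is taken from private data
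release \citep{HR10,GRU12}, where an error of order
$\sqrt{\text{vertices}\times\text{edges}}$ arises for the cuts of a graph; see
also \citet{EKKL20}. The main new step is to carry out the search with few runs.
We do so by a power method whose coordinates are reweighted as it proceeds.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:strong} gives the
rates under strong heredity, and Section~\ref{sec:weak} gives those under the
other two conditions. They are compared in Section~\ref{sec:comp}.
Section~\ref{sec:adapt} presents the adaptive procedure. All proofs are in the
Appendix.

\section{Preliminaries}\label{sec:pre}

\paragraph{Model Setup}
Each of $p$ factors can be set anywhere in $[-1,1]$. The mean response at the
setting $x$ is
\[
h(x)=z(x)^T\beta=\sum_{j}\beta_jx_j+\sum_{i<j}\beta_{i,j}x_ix_j
=x^T\beta^{(1)}+\tfrac12x^TBx .
\]
Here $z(x)$ lists the monomials, and $B$ is the symmetric matrix of interaction
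coefficients, with zero diagonal. Run $t\le n$ at the setting $x_t$ yields
$Y_t=h(x_t)+\sigma\epsilon_t$. The $\epsilon_t$ are independent $N(0,1)$
variables and $\sigma$ is known. A design is \emph{fixed} if all the $x_t$ are
chosen before any response is seen. It is \emph{sequential} if $x_t$ may depend
on $Y_1,\dots,Y_{t-1}$. Both kinds may be randomized.

\paragraph{Loss Functions}
Since $h$ is affine in each coordinate, its extrema are attained at vertices of
the cube. For a recommended vertex $\hat x$ and an estimated function $\hat h$,
the \emph{optimization loss} and the \emph{uniform loss} are
\[
\Lo=\max_xh(x)-h(\hat x),\qquad \Lu=\sup_{x\in[-1,1]^p}|\hat h(x)-h(x)| .
\]
If $\hat x$ maximizes $\hat h$ over the vertices, then
\begin{equation}\label{eq:two}
\Lo\le2\Lu .
\end{equation}

\paragraph{Heredity Conditions}
Strong heredity means that $\beta_{i,j}\ne0$ implies $\beta_i\ne0$ and
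$\beta_j\neq0$. Weak heredity means that it implies $\beta_i\ne0$ or
$\beta_j\ne0$. As in \citet{YY18}, $\mathcal F_0(r_1,r_2;\mathcal S)$ is the
class of functions with at most $r_1$ main effects and at most $r_2$
interactions that obey the condition $\mathcal S$. Once the main effects are
chosen, the number of factors that may take part in an interaction, and the
order of the number of eligible interactions, are
\[
(V,K)=\begin{cases}
\big(r_1,\binom{r_1}2\big)&\text{under strong heredity},\\
(p,\ r_1p)&\text{under weak heredity},\\
\big(p,\binom p2\big)&\text{under no heredity}.
\end{cases}
\]
We always take $2\le r_1\le p$ and $1\le r_2\le K$.

\paragraph{Minimax Risk}
For either loss $\mathsf L$, let $\Mf(\mathcal S)$ be the infimum of those
$\varepsilon$ for which some fixed design and some decision rule satisfy
\[
\sup_{h\in\mathcal F_0(r_1,r_2;\mathcal S)}P_h(\mathsf L>\varepsilon)\le1/10 .
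\]
Define $\Ms(\mathcal S)$ in the same way with sequential designs. We write
\[
\nu=\sigma/\sqrt n,\qquad \ell=\log(ep).
\]
The letters $c,C$ denote positive absolute constants that may change from line
to line, and $\preceq$, $\asymp$ denote comparison up to such constants. For a
matrix, $\|\cdot\|_q$ is the entrywise $l_q$ norm, $\|\cdot\|_\op$ is the
spectral norm, and
$\|E\|_\square=\max\{x^TEy:\|x\|_\infty,\|y\|_\infty\le1\}$.

\section{Minimax Rates under Strong Heredity}\label{sec:strong}

\subsection{Assumption}
The design is ours to choose, so no eigenvalue condition is imposed on it. The
upper bounds use only the following assumption, and the lower bounds hold
without it.

\paragraph{Run Size Condition}
$n\ge C_0(r_1+r_2)\ell^5$, where $C_0$ is a sufficiently large absolute constant.

\medskip
The condition allows $n$ to be much smaller than both $p$ and $K$.

\subsection{Minimax Rates}

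\begin{thm}\label{thm:strong}
Assume strong heredity and the Run Size Condition, and put
\[
\pf=r_1+\big(r_2\wedge r_1^{3/2}\big),\qquad \ps=r_1+\sqrt{r_1r_2}.
\]
For both the optimization loss and the uniform loss,
\begin{align}
c\,\nu\,\pf&\le\Mf(\mathcal S)\le C\ell^{1/2}\,\nu\,\pf,\label{eq:fix}\\
c\,\ell^{-2}\,\nu\,\ps&\le\Ms(\mathcal S)\le C\ell^{3}\,\nu\,\ps.\label{eq:seq}
\end{align}
For the uniform loss the factor $\ell^{-2}$ can be omitted. The lower bound in
\eqref{eq:seq} holds even if the set of active effects is known in advance.
\end{thm}

\begin{rem}
The term $\sqrt{r_1r_2}$ is \emph{the price of optimizing a known model}. If the
active interactions are known, least squares on a well-conditioned design
estimates their total contribution at each vertex with standard error of order
$\nu\sqrt{r_2}$. Taking the maximum over $2^{r_1}$ vertices multiplies this by
$\sqrt{r_1}$. The excess of $\pf$ over $\ps$ is thus \emph{the price of not
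knowing the model}, and a sequential design avoids it up to logarithms.
\end{rem}

\begin{rem}
The lower bound in \eqref{eq:fix} covers every fixed design in $[-1,1]^p$,
including highly aliased ones. The change of regime at $r_2\asymp r_1^{3/2}$
is analogous to the one for a single linear functional of a sparse vector
\citep{CCT17}.
\end{rem}

\section{Minimax Rates under Weak Heredity and No Heredity}\label{sec:weak}

Under the other two conditions all $p$ factors may interact, and the ambient
dimension enters the rates polynomially.

\begin{thm}\label{thm:weak}
Under weak heredity and the Run Size Condition, all conclusions of
Theorem~\ref{thm:strong} hold with
\[
\pf=r_1+\big(r_2\wedge p\sqrt{r_1}\big),\qquad
\ps=r_1+\big(r_2\wedge\sqrt{pr_2}\big).
\]
\end{thm}

\begin{thm}\label{thm:no}
Under no heredity and the Run Size Condition, all conclusions of
Theorem~\ref{thm:strong} hold with
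\[
\pf=r_1+\big(r_2\wedge p^{3/2}\big),\qquad
\ps=r_1+\big(r_2\wedge\sqrt{pr_2}\big).
\]
\end{thm}

\section{Comparisons and Insights}\label{sec:comp}

The three theorems share one form:
\begin{equation}\label{eq:unified}
\pf\asymp r_1+\big(r_2\wedge\sqrt{VK}\big),\qquad
\ps\asymp r_1+\big(r_2\wedge\sqrt{Vr_2}\big).
\end{equation}
Sequential design replaces the number of eligible interactions by the number of
active ones. In this section we ignore logarithmic factors. The run size needed
for a small loss $\varepsilon$ is then $\sigma^2\psi^2/\varepsilon^2$.

\subsection{Detailed Rates of Convergence}

\paragraph{Scenario 1: $r_2\preceq V$}
Here $\pf\asymp\ps\asymp r_1+r_2$. A random two-level design with a standard
sparse estimator is optimal.

\paragraph{Scenario 2: $V\preceq r_2\preceq\sqrt{VK}$}
Here $\pf\asymp r_2$ and $\ps\asymp\sqrt{Vr_2}$. The same method remains optimal
among fixed designs, but a sequential design divides the run size by $r_2/V$.

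\paragraph{Scenario 3: $\sqrt{VK}\preceq r_2\le K$}
Here $\pf\asymp\sqrt{VK}$ and $\ps\asymp\sqrt{Vr_2}$. A fixed design gains
nothing from the sparsity of the interactions within the eligible set. A
sequential design divides the run size by $K/r_2$.

\subsection{Implications}

\begin{enumerate}
\item The saving from sequential design is largest at $r_2\asymp\sqrt{VK}$.
There it is a factor $\sqrt{r_1}$ under strong or weak heredity, and $\sqrt p$
under no heredity. It disappears for very sparse and for fully dense models.

\item Strong heredity is worth much more than \eqref{eq:YY} suggests. If
$r_2\asymp r_1^2\le p$, the run size is proportional to $r_1^3$ under strong
heredity and to $r_1^4$ under the other two conditions.

\item If $r_1\le r_2\le r_1^{3/2}\wedge p$, neither strong heredity nor
sequential design helps on its own. Together they divide the run size by
$r_2/r_1$.

\item For fixed designs, weak heredity improves on no heredity when $r_1\ll p$
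and $r_2\gg p\sqrt{r_1}$. For sequential designs the two conditions give the
same rate throughout their common range of $r_2$.
\end{enumerate}

\section{Adaptation to Heredity and Sparsity}\label{sec:adapt}

An experimenter rarely knows $\mathcal S$, $r_1$ or $r_2$. The sequential upper
bounds above are all attained by one procedure that uses none of them. It spends
at most a third of the runs on each of the following steps.

\begin{enumerate}
\item \emph{Pilot.} Estimate all coefficients by the Dantzig selector on a
random fold-over design.
\item \emph{Screening.} Estimate the Euclidean norm of each row of $B$, and keep
only the interactions among factors whose estimated norm is large.
\item \emph{Search and correction.} Search for $x,y$ in the cube for which
$x^T(B-\hat B)y$ is large, and correct $\hat B$ along the contrast found. When
the search finds nothing, start again with twice as much replication.
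\end{enumerate}
The full specification is in Appendix~\ref{app:adapt}.

\begin{thm}\label{thm:adapt}
There is a sequential procedure, depending only on $n$, $p$ and $\sigma$, with
the following property. Suppose that $h$ has at most $r_1$ main effects and at
most $r_2$ interactions, that $v$ factors occur in its interactions, and that
the Run Size Condition holds. Then with probability at least $9/10$,
\[
\Lu\le C\,\frac{\sigma}{\sqrt n}\Big(\ell^{1/2}r_1+\ell^{3}\sqrt{vr_2}\Big).
\]
The design and $\hat h$ are computed in time polynomial in $n$ and $p$.
\end{thm}

Since $v\le V\wedge2r_2$, the theorem and \eqref{eq:two} give the upper bound in
\eqref{eq:seq} under all three conditions.

Apart from logarithms, the rate arises as follows. The pilot has $l_1$ error
$r_2\nu$, so $(r_2\nu/\varepsilon)^2$ corrections suffice for accuracy
$\varepsilon$. Each search takes $v^2\sigma^2/\varepsilon^2$ runs, although it
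examines exponentially many contrasts. The product of the two numbers is $n$
when $\varepsilon=\nu\sqrt{vr_2}$.

\begin{rem}
The computational claim concerns $\hat h$. Maximizing a known quadratic function
over the cube is NP-hard in general. The procedure also uses levels inside
$(-1,1)$, and we make no claim about sequential designs restricted to two levels.
\end{rem}

\begin{rem}
We have not determined the exact powers of $\ell$ in general. When $V\asymp p$
and $r_2>\sqrt{VK}$, the bound \eqref{eq:debias} below shows that
$\Mf(\mathcal S)\asymp\nu\sqrt{VK}$ with no logarithmic gap.
\end{rem}

\appendix

\section{Conventions and the Pilot Estimator}\label{app:pilot}

We treat the three heredity conditions together through \eqref{eq:unified}. By
\eqref{eq:two}, upper bounds for $\Lu$ apply to $\Lo$, and lower bounds for
$\Lo$ apply to $\Lu$.

In the upper bounds we may assume $n\le n_0:=\lceil2C_0p^2\ell^5\rceil$.
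Otherwise we use an $n_0$-run procedure and average $\lfloor n/n_0\rfloor$
replicates of each run, which changes $\nu$ by a factor of at most $\sqrt2$. Put
\[
L=\lceil C_1\log(np)\rceil .
\]
We take $C_1$ so large that each failure probability of the form
$(npL)^Ce^{-cL}$ below is at most $1/(1000n)$, and call such probabilities
\emph{negligible}. Then $L\asymp\ell$. Choosing $C_0$ large after $C_1$ makes
$n/((r_1+r_2)L^5)$ exceed any prescribed constant.

\begin{lem}\label{lem:ds}
Let the columns of $Z$ be distinct monomials of degree one or two, evaluated at
$m\ge Cs\ell^4$ independent uniform vertices. With probability at least $0.99$,
the following holds for all $\lambda>0$, all $s$-sparse $\theta$ and all $e$ with
$\|Z^Te\|_\infty\le m\lambda$. Any minimizer $\tilde\theta$ of $\|\theta'\|_1$
subject to $\|Z^T(Z\theta+e-Z\theta')\|_\infty\le m\lambda$ satisfies
\[
\|\tilde\theta-\theta\|_2\le C\sqrt s\,\lambda,\qquad
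\|\tilde\theta-\theta\|_1\le Cs\lambda .
\]
\end{lem}

\begin{proof}
For an orthonormal system of $N$ functions bounded by one, $m\ge Cs\log^4N$
random rows give a restricted isometry constant of order $3s$ at most $1/4$,
with probability at least $1-N^{-\log^3N}$ \citep[Theorem 12.31]{FR13}. Adding
dummy factors if necessary, we may take $N\ge10$. Let $u=\tilde\theta-\theta$
and let $T$ be the support of $\theta$. Since $\theta$ is feasible,
$\|u_{T^c}\|_1\le\|u_T\|_1$, so $\|u\|_1\le2\sqrt s\|u\|_2$. On this cone the
restricted isometry gives $\|Zu\|_2^2\ge cm\|u\|_2^2$ \citep[Lemma 3.1]{CT07}.
Finally, $\|Zu\|_2^2\le2m\lambda\|u\|_1$.
\end{proof}

We always use $\lambda=\sigma\sqrt{8L/m}$. If $e$ has independent centered
normal entries of variance at most $4\sigma^2$, the condition on $e$ fails with
probability at most $2p^2e^{-L}$.

For the pilot, run $\lfloor n/6\rfloor$ uniform vertices $x$ together with their
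mirror images $-x$. The half-difference of the two responses has mean
$x^T\beta^{(1)}$, and the half-sum has mean $\sum_{i<j}\beta_{i,j}x_ix_j$.
Applying Lemma~\ref{lem:ds} to each gives an estimate $\tilde\beta$, with
interaction matrix $\tilde B$, such that with probability at least $0.97$,
\begin{equation}\label{eq:pilot}
\|\tilde\beta^{(1)}-\beta^{(1)}\|_1\le C\nu\sqrt L\,r_1,\qquad
\|\tilde B-B\|_1\le R:=C\nu\sqrt L\,r_2,\qquad
\|\tilde\beta-\beta\|_2\le\sigma .
\end{equation}

\section{Proof of the Upper Bound for Fixed Designs}

If $r_2\le\sqrt{VK}$, the pilot suffices, because
$\Lu\le\|\tilde\beta-\beta\|_1$. Assume $r_2>\sqrt{VK}$, so that $V\le2r_2$.
Run $m=\lfloor n/2\rfloor$ further uniform vertices $x_t$, and condition on a
pilot satisfying \eqref{eq:pilot}. Form the debiased estimate \citep[cf.][]{ZZ14}
\[
\bar\beta=\tilde\beta+\frac1m\sum_{t}e_tz(x_t),\qquad
e_t=Y_t-z(x_t)^T\tilde\beta .
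\]

For a set $W$ of at most $2r_1$ factors, let $U(W)$ consist of the main effects
in $W$ and the interactions that they make eligible. Let $\mathcal G$ be the set
of vectors obtained from some $z(x)$, $x\in\{\pm1\}^p$, by setting the
coordinates outside some $U(W)$ to zero. Under each heredity condition,
\[
\max_{\theta\in\mathcal G}\|\theta\|_2^2\le10K,\qquad
\log|\mathcal G|\le H:=CV\log(ep/V).
\]
For $\theta\in\mathcal G$ and $g(x)=z(x)^T\theta$, orthonormality of the
monomials gives
\[
\theta^T(\bar\beta-\beta)=\frac1m\sum_t\big(e_tg(x_t)-\E\,e_tg(x_t)\big).
\]

A polynomial $f$ of degree two in independent signs satisfies
$(\E|f|^q)^{1/q}\le(q-1)(\E f^2)^{1/2}$ for $q\ge2$
\citep[Theorem 9.21]{OD14}. Hence $(\E|e_t|^q)^{1/q}\le2q\sigma$, and taking
$q=L$ gives $P(|e_t|>6L\sigma)\le e^{-L}$. Let
$e_t'=e_t\mathbf 1\{|e_t|\le6L\sigma\}$. Except with negligible probability,
$e'_t=e_t$ for all $t$. By H\"older's inequality,
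$|\E(e_t-e_t')g(x_t)|\le C\sigma\sqrt Ke^{-L/2}\le C\nu\sqrt K$. For integers
$q\ge2$,
\[
\E|e_t'g(x_t)|^q\le(6L\sigma)^{q-2}(\E e_t^4)^{1/2}(\E g^{2q})^{1/2}
\le q!\,C\sigma^2K\,\big(CL\sigma\sqrt K\big)^{q-2}.
\]
Bernstein's inequality under this moment condition and a union bound show that,
with probability at least $0.98$,
\begin{equation}\label{eq:debias}
\max_{\theta\in\mathcal G}|\theta^T(\bar\beta-\beta)|
\le C\sigma\sqrt K\Big(\sqrt{\frac Hm}+\frac{LH}m\Big)
\le\varepsilon:=C\nu\sqrt{VK\log(ep/V)} .
\end{equation}
The last step uses $n\ge L^2H$.

Let $\hat\beta$ be the coefficient vector of any member of the class with
$\max_{\theta\in\mathcal G}|\theta^T(\bar\beta-\hat\beta)|\le\varepsilon$. One
exists when \eqref{eq:debias} holds. Both $\beta$ and $\hat\beta$ are supported
in $U(W)$, where $W$ is the union of their sets of main effects. So for every
vertex $x$ there is $\theta\in\mathcal G$ with
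$z(x)^T(\hat\beta-\beta)=\theta^T(\hat\beta-\beta)$. Therefore
$\Lu\le2\varepsilon$. \qed

\section{Proof of the Lower Bounds}

\subsection{Two Reductions and a Basic Bound}

Put $a=\lfloor V/2\rfloor$. Put $b=\lfloor r_1/2\rfloor$ under strong or weak
heredity, and $b=\lfloor p/2\rfloor$ under no heredity. Then
\[
a\ge V/3,\qquad b\le a,\qquad ab\ge K/9 .
\]
Choose disjoint groups of $a$ and $b$ factors, and write their settings as $x$
and $y$. We may treat every bilinear form $x^TAy$ with at most $r_2$ terms as a
member of the class. Indeed, heredity holds once we add a known main effect
$\eta$ to a fixed set of at most $r_1$ factors: both groups under strong
heredity, and the second group under weak heredity. This changes the responses
by known amounts and the losses by at most $2\eta r_1$, and we let $\eta\to0$.

Next, suppose that under some prior $\max h=-\min h=T$ is constant and
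$\E h(\hat x)\le T/4$. Markov's inequality for $h(\hat x)+T$ gives
\begin{equation}\label{eq:markov}
P(\Lo>T/2)\ge1/6,
\end{equation}
so this procedure cannot guarantee a loss of $T/2$.

Now let $h=(\nu/4)\sum_{i\le k}u_i\phi_i$ with independent uniform signs $u_i$.
Here either $\phi_1,\dots,\phi_k$ are $k=r_1$ main effects, or $\phi_i=x_iy_1$
and $k=r_2\wedge a$. For any sequential design, flipping one $u_i$ changes the
law of the data by at most $1/8$ in Kullback--Leibler divergence, and hence by
at most $1/4$ in total variation. So $u_i\phi_i$ has mean at most $1/4$ at the
recommended setting. By \eqref{eq:markov},
\begin{equation}\label{eq:basic}
\Mf(\mathcal S)\ge\Ms(\mathcal S)\ge c\nu\big(r_1+(r_2\wedge a)\big).
\end{equation}
This proves all the lower bounds when $r_2<a$. From now on $r_2\ge a$ and
$\mu=\nu/10$.

\subsection{Fixed Designs}

We hide a sign pattern in a sparse random graph, as is done in streaming lower
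bounds for the maximum cut \citep{KKS15}. Let
$D=\lfloor r_2/a\rfloor\wedge\lfloor\sqrt b\rfloor$, and take disjoint sets
$G_1,\dots,G_D$ of $y$-factors, each of size $D$. Let all $u_i$ and $w_j$ be
uniform signs, and let $J_{ik}$ be uniform on $G_k$, all independent. Put
\[
h(x,y)=\mu\sum_{i=1}^a\sum_{k=1}^Du_iw_{J_{ik}}\,x_iy_{J_{ik}} .
\]
This function has $aD\le r_2$ terms, and
$\max h=-\min h=\mu aD\ge c\nu(r_2\wedge\sqrt{VK})$. By \eqref{eq:markov}, it is
enough to show for each $(i,k)$ that
\begin{equation}\label{eq:edge}
\E\big[u_iw_{J_{ik}}\hat x_i\hat y_{J_{ik}}\big]\le1/4 .
\end{equation}

Condition on the randomization of the procedure, which fixes the design. Let
$c_j\in\mathbb R^n$ be the design column of $x_iy_j$ multiplied by
$\mu/\sigma$, so that $\|c_j\|_2\le\alpha:=1/10$. Condition also on $J_{ik}=j_0$
and on all $u_{i'}$ and $J_{i'k'}$ with $i'\ne i$. The data are then a function
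of $(w,Y')$, where
\[
Y'=u_iw_{j_0}c_{j_0}+Y'',\qquad
Y''=u_i\sum_{k'\ne k}w_{J_{ik'}}c_{J_{ik'}}+\epsilon .
\]
Hence $w_{j_0}\hat x_i\hat y_{j_0}$ is a function of $(w,Y')$ bounded by one. The
conditional version of the left side of \eqref{eq:edge} is therefore at most the
total variation distance between the laws of $(w,Y')$ under $u_i=1$ and
$u_i=-1$.

Replacing $Y'$ by $Y''$ moves each of these laws by at most $\alpha/2$. The
marginal laws of $w$ and $Y''$, and their mutual information $I(w;Y'')$, are the
same for both values of $u_i$. By Pinsker's inequality, each law of $(w,Y'')$ is
within $\sqrt{I(w;Y'')/2}$ of the product of its marginals. The distance is thus
at most $\alpha+\sqrt{2I(w;Y'')}$.

The pairs $(w_{G_{k'}},J_{ik'})$ are independent across $k'$. In the chain rule
for $I(w;Y'')$, conditioning each term on all the other pairs can only increase
it. Hence
\[
I(w;Y'')\le\sum_{k'\ne k}I\big(w_{G_{k'}};\,w_{J_{ik'}}c_{J_{ik'}}+\epsilon\big).
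\]
Consider one term, with group $G$. Given $w_G$, the density of the observation
with respect to $N(0,I_n)$ is
\[
f_w(\zeta)=\frac1D\sum_{j\in G}e^{-\|c_j\|_2^2/2}
\big(\cosh(c_j^T\zeta)+w_j\sinh(c_j^T\zeta)\big).
\]
Its average $\bar f$ over $w_G$ is at least $e^{-\alpha^2/2}$. Bounding the
Kullback--Leibler divergence by the $\chi^2$ divergence, the term is at most
\[
\E_w\E_{\zeta\sim N(0,I_n)}\frac{(f_w-\bar f)^2}{\bar f}
\le\frac{e^{\alpha^2/2}}{D^2}\sum_{j\in G}\sinh\big(\|c_j\|_2^2\big)
\le\frac{0.0101}D .
\]
So $I(w;Y'')\le0.0101$. Since $0.1+\sqrt{0.0202}<1/4$, this proves
\eqref{eq:edge}. Together with \eqref{eq:basic}, it gives the lower bound in
\eqref{eq:fix}. \qed

\subsection{Sequential Designs}

Let $D\le b$ satisfy $aD\le r_2$. Consider $h(x,y)=\mu x^TAy$, where
$A\in\mathbb R^{a\times D}$ has rows $A_i$. As in \eqref{eq:basic}, the set of
active effects is fixed and may be revealed to the experimenter. Let
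$\mathcal T$ be the record of the experiment, including its randomization.

Under a reference law $Q$, the entries of $A$ are independent $N(0,1)$, and $w$
is a uniform point of $\{\pm1\}^D$ independent of $(A,\mathcal T)$. Put
\[
\xi_i=A_i^Tw/\sqrt D,\qquad G=(\mu/\sigma)^2\sum_ty_ty_t^T,\qquad
\mathcal E=\{w^TGw\le D/2\}.
\]

\begin{lem}\label{lem:post}
We have $Q(\mathcal E)\ge0.98$. On $\mathcal E$, for every $i$, the law of
$\xi_i$ under $Q$ given $\mathcal T$, $w$ and the other rows of $A$ is normal
with variance at least $1/2$.
\end{lem}

\begin{proof}
The first claim follows from $\E_Q[w^TGw\mid\mathcal T]=\tr G\le D/100$. The
design rule does not involve $A$, so the posterior density of $A$ is
proportional to
\[
\exp\Big(-\frac12\|A\|_2^2-\frac1{2\sigma^2}\sum_t(Y_t-\mu x_t^TAy_t)^2\Big).
\]
Given the other rows, $A_i$ is therefore normal with precision matrix
$I_D+(\mu/\sigma)^2\sum_tx_{ti}^2y_ty_t^T$. This is at most $I_D+G$ in the
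semidefinite order, so the covariance matrix is at least $I_D-G$.
\end{proof}

\paragraph{Uniform loss}
Take $D=\lfloor r_2/a\rfloor\wedge b$, so that $D\ge r_2/(9a)$. Note that
$h(x,w)=\mu\sqrt D\,x^T\xi$. Let $\hat\xi$ minimize
$\max_{x\in\{\pm1\}^a}|\hat h(x,w)-\mu\sqrt D\,x^T\hat\xi|$. Then $\hat\xi$ is a
function of $(\mathcal T,w)$, and $\mu\sqrt D\,\|\hat\xi-\xi\|_1\le2\Lu$. On
$\mathcal E$, Lemma~\ref{lem:post} gives
$Q(|\hat\xi_i-\xi_i|\le0.1\mid\mathcal T,w)<1/8$. So with probability at least
$0.98\times3/4$, at least half of these errors exceed $0.1$. In that case
$\Lu\ge\mu a\sqrt D/40\ge c\nu\sqrt{Vr_2}$.

\paragraph{Optimization loss}
Given $y$, the best response is $\mu\sum_i|A_i^Ty|$. We raise this value in the
direction $w$ by a perturbation that Gaussian noise smooths out. The
construction combines the hidden-direction idea of \citet{DKS17} with the
difficulty of estimating a sum of absolute values \citep{CL11}.

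Let $\omega^2=C_2\ell$ and $D=\lfloor r_2/(C_3a\ell^2)\rfloor$, with $C_2$ and
then $C_3$ large. Since $r_2\le9ab$, we have $D\le b$ and
$D\le9a/(C_3\ell^2)$. If $D<200$, then $\sqrt{Vr_2}\le Ca\ell$ and
\eqref{eq:basic} suffices. Assume $D\ge200$, and define a law $P$ by
\[
\frac{dP}{dQ}=\prod_{i=1}^af(\xi_i),\qquad
f(t)=\frac{1-\cos\omega t}{1-e^{-\omega^2/2}}\in[0,3].
\]
The function $f$ has mean one under $N(0,1)$. Under $P$, the vector $w$ is
uniform, the rows are independent given $w$, and the experiment is run as before
given $A$. Thus $P$ is the joint law under a different prior.

\emph{Step 1: the procedure does not find $w$.}
A normal variable $\xi$ with variance $s^2$ satisfies
$|\E\cos\omega\xi|\le e^{-\omega^2s^2/2}$. On $\mathcal E$, Lemma~\ref{lem:post}
therefore shows that the $Q$-mean of $f(\xi_i)$, given $\mathcal T$, $w$ and the
other rows, is at least $1-e^{-\omega^2/4}$. Since $f\ge0$, we can remove the
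factors one at a time and obtain
\[
\E_Q\Big[\frac{dP}{dQ}\,\Big|\,\mathcal T,w\Big]\ge(1-e^{-\omega^2/4})^a\ge0.99
\quad\text{on }\mathcal E .
\]
Under $Q$, $\hat y$ is independent of $w$, so
$Q(|\hat y^Tw|>D/2)\le4/D\le0.02$. It follows that
\begin{equation}\label{eq:miss}
P(|\hat y^Tw|\le D/2)\ge0.99\times0.96\ge0.95 .
\end{equation}

\emph{Step 2: missing $w$ is costly.}
For a vertex $y$, let $m(y)=\E_P[\,|A_i^Ty|\mid w]/\sqrt D$. Put
$c_\omega=\sqrt{2/\pi}/(1-e^{-\omega^2/2})$. If $|y^Tw|\le D/2$, then under
$Q(\cdot\mid w)$ the variance of $\xi_i$ given $A_i^Ty$ is at least $3/4$. Hence
$m(y)\le c_\omega(1+e^{-3\omega^2/8})$. On the other hand, integration by parts
gives
\[
m(w)=c_\omega\Big(1-\int_0^\infty te^{-t^2/2}\cos\omega t\,dt\Big)
=c_\omega\big(1+\omega^{-2}+O(\omega^{-3})\big).
\]
So $m(w)-m(y)\ge1/(2\omega^2)$ for all such $y$.

Because $f\le3$, the variables $|A_i^Ty|/\sqrt D$ are sub-Gaussian under
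$P(\cdot\mid w)$ with an absolute constant, and they are independent across $i$.
A union bound over the $2^D$ vertices shows that, with probability at least
$0.99$,
\[
\max_y\Big|\frac1{a\sqrt D}\sum_i|A_i^Ty|-m(y)\Big|
\le C\sqrt{D/a}\le\frac1{8\omega^2}.
\]
With \eqref{eq:miss}, this shows that with probability at least $0.94$,
\[
\Lo\ge\mu\sum_i\big(|A_i^Tw|-|A_i^T\hat y|\big)
\ge\frac{\mu a\sqrt D}{4\omega^2}\ge c\,\ell^{-2}\nu\sqrt{Vr_2}.
\]
Together with \eqref{eq:basic}, this proves the lower bound in \eqref{eq:seq}.
\qed

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

We first construct the search routine, and then analyze the whole procedure.

\subsection{A Reweighted Power Method}

For a symmetric matrix $E$ and a positive diagonal matrix $\Delta$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cert}
\|E\|_\square\le\|\Delta^{-1/2}E\Delta^{-1/2}\|_\op\,\tr\Delta .
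\end{equation}
This is the dual certificate for the semidefinite relaxation of \citet{AN06}. We
need to find a good $\Delta$ from very few noisy products with $E$. The next
lemma shows that the weights may be increased while the power iteration is in
progress.

\begin{lem}\label{lem:mono}
Let $E$ be symmetric. Let $\Delta_0,\dots,\Delta_k$ be positive diagonal matrices
whose entries are nondecreasing in the index, and put
\[
M=\Delta_k^{-1/2}E\Delta_{k-1}^{-1}E\cdots E\Delta_1^{-1}E\Delta_0^{-1/2}.
\]
Then $\|M\|_\op\ge\rho^k$, where $\rho=\|\Delta_k^{-1/2}E\Delta_k^{-1/2}\|_\op$.
\end{lem}

\begin{proof}
Assume $\rho>0$. Let $u$ be a unit eigenvector of
$\Delta_k^{-1/2}E\Delta_k^{-1/2}$ with eigenvalue $\pm\rho$. Put
\[
w_k=\Delta_k^{-1/2}u,\qquad w_{t-1}=\Delta_{t-1}^{-1}Ew_t,\qquad
q_t=w_t^T\Delta_tw_t .
\]
Then $q_k=1$, $q_0=\|M^Tu\|_2^2$ and
$q_{k-1}\ge(Ew_k)^T\Delta_k^{-1}Ew_k=\rho^2$. For $0<t<k$,
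\[
q_t=w_t^TEw_{t+1}=w_{t-1}^T\Delta_{t-1}w_{t+1}\le\sqrt{q_{t-1}q_{t+1}},
\]
by the Cauchy--Schwarz inequality and the monotonicity of the weights. By
downward induction, $q_{t-1}/q_t\ge\rho^2$ for all $t$. Hence $q_0\ge\rho^{2k}$.
\end{proof}

\begin{lem}\label{lem:search}
Let $E$ be an unknown symmetric $d\times d$ matrix, with $d\le p$. Suppose that
a query $y\in[-1,1]^d$ is answered by $Ey+\tau g$, with a fresh
$g\sim N(0,I_d)$. Put $\gamma=2\sqrt L\,d\tau$. There is a polynomial-time
routine that makes at most $L^3$ queries and, except with negligible
probability, does one of the following:
\begin{enumerate}
\item[(i)] it returns $x,y\in[-1,1]^d$ with $x^TEy\ge\gamma$;
\item[(ii)] it accepts, and $\|E\|_\square\le32L^{3/2}\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Given weights $\Delta_0,\dots,\Delta_{t-1}$, a \emph{path to level $t$} is the
sequence of answers
\[
\zeta_0=\tau g_0,\qquad
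\zeta_j=E\Delta_{j-1}^{-1}\zeta_{j-1}+\tau g_j\quad(1\le j\le t)
\]
to the queries $0,\Delta_0^{-1}\zeta_0,\dots,\Delta_{t-1}^{-1}\zeta_{t-1}$. For
$t=0,\dots,L$ in turn, generate $L$ new independent paths to level $t$. Let
$m_{t,i}$ be the average of $|\zeta_{t,i}|$ over these paths, and set
\[
\Delta_t=\Delta_{t-1}+4\sqrt L\,\operatorname{diag}(m_t),\qquad\Delta_{-1}=0 .
\]
This takes $L(L+1)(L+2)/2\le L^3$ queries. If a query $y$ ever receives an
answer $\zeta$ with $\|\zeta\|_1>2\gamma$, the routine returns
$(\operatorname{sign}\zeta,y)$. If a query would leave the cube, or if all
levels are completed, it accepts.

We analyze the ideal process that never stops early and allows all queries in
$\mathbb R^d$. The routine agrees with it until it stops. Given
$\Delta_0,\dots,\Delta_{t-1}$, the variable $\zeta_{t,i}$ on a new path is
centered normal; let $s_{t,i}$ be its standard deviation. The following events
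fail with negligible probability.
\begin{enumerate}
\item[(a)] All noise vectors satisfy $\|g\|_\infty\le2\sqrt L$.
\item[(b)] $m_{t,i}\ge s_{t,i}/2$ for all $t,i$. Indeed, by Gaussian
concentration, an average of $L$ independent copies of $|N(0,1)|$ is below $1/2$
with probability at most $e^{-L/25}$.
\item[(c)] All queries lie in the cube. Indeed, if (b) holds at level $t$, then
$(\Delta_t)_{ii}\ge2\sqrt L\,s_{t,i}$. On every later path, each coordinate of
$\Delta_t^{-1}\zeta_t$ is then conditionally centered normal with variance at
most $1/(4L)$.
\end{enumerate}
Assume (a)--(c). If the routine returns a pair, then
$x^TEy\ge\|\zeta\|_1-\tau\|g\|_1\ge\gamma$.

Otherwise every answer has $l_1$ norm at most $2\gamma$, so
\[
\tr\Delta_L\le8\sqrt L(L+1)\gamma\le16L^{3/2}\gamma .
\]
Now regard the weights as fixed, and define $M$ as in Lemma~\ref{lem:mono} with
$k=L$. On a new ideal path, $\Delta_L^{-1/2}\zeta_L$ equals
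$\tau M\Delta_0^{-1/2}g_0$ plus a centered vector independent of $g_0$. Taking
second moments and using (b),
\[
\frac{\tau^2\|M\|_\op^2}{\tr\Delta_L}\le\tau^2\|M\Delta_0^{-1/2}\|_2^2
\le\sum_i\frac{s_{L,i}^2}{(\Delta_L)_{ii}}\le\tr\Delta_L .
\]
Thus $\|M\|_\op\le\tr\Delta_L/\tau\le32L^2d\le2^L$. Lemma~\ref{lem:mono} gives
$\rho\le2$, and \eqref{eq:cert} gives (ii).
\end{proof}

\subsection{Screening}

The first third of the runs produces the pilot \eqref{eq:pilot}. For the other
two steps we use the identity
\begin{equation}\label{eq:polar}
h\Big(\frac{x+y}2\Big)+h\Big(-\frac{x+y}2\Big)
-h\Big(\frac{x-y}2\Big)-h\Big(-\frac{x-y}2\Big)=x^TBy .
\end{equation}
For any $x,y\in[-1,1]^p$, four runs thus give a \emph{reading} of $x^TBy$ with
$N(0,4\sigma^2)$ noise.

Draw independent uniform vertices $y_1,\dots,y_L$ and $x_1,\dots,x_m$, where
$m=\lfloor n/(12L)\rfloor$, and read every $x_i^TBy_j$. Each $By_j$ is supported
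on the set $W$ of interacting factors, and $|W|=v\le2r_2$. With probability at
least $0.98$, Lemma~\ref{lem:ds} gives estimates $f_j$ with
\[
\|f_j-By_j\|_2\le\sqrt v\,\kappa\quad\text{for all }j,\qquad \kappa:=C\nu L .
\]
The number $\kappa$ is known. Let $u_i$ and $\hat u_i$ be the root mean squares
over $j$ of $(By_j)_i$ and $(f_j)_i$. By the triangle inequality,
$\|\hat u-u\|_2\le\sqrt v\,\kappa$. Put $\hat W=\{i:\hat u_i>\kappa\}$. Since $u$
vanishes outside $W$,
\[
d:=|\hat W|\le2v,\qquad\sum_{i\notin\hat W}u_i^2\le4v\kappa^2 .
\]

Let $B_i$ be the $i$th row of $B$. The Paley--Zygmund inequality gives
$P\big((By_j)_i^2\ge\|B_i\|_2^2/2\big)\ge1/12$. By Chernoff's bound,
$u_i^2\ge\|B_i\|_2^2/48$ for all $i$, except with negligible probability. The
entries of $B$ outside $\hat W\times\hat W$ therefore have sum of squares at most
$Cv\kappa^2$. At most $2r_2$ of them are nonzero, so
\begin{equation}\label{eq:screen}
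\sum_{(i,j)\notin\hat W\times\hat W}|B_{ij}|\le C\nu L\sqrt{vr_2}.
\end{equation}

\subsection{Search and Correction}

If $d=0$, take $\hat B=0$. Otherwise let $B_*$ and $\tilde B_*$ be the
restrictions of $B$ and $\tilde B$ to $\hat W\times\hat W$, and set all other
factors to zero. Let $d'\in[d,2d)$ be a power of two, and keep $d$ columns of a
Hadamard matrix of order $d'$. For a given $y\in[-1,1]^d$, read $x^TB_*y$ at
each row $x$ of this matrix, with $2^j$ replicates. This takes at most $8d\,2^j$
runs. By orthogonality, least squares returns
\[
B_*y+\tau_jg,\qquad g\sim N(0,I_d),\qquad\tau_j^2=\frac{4\sigma^2}{d'2^j}.
\]
We can therefore answer the queries of Lemma~\ref{lem:search} for
$E=B_*-\hat B$, with any known symmetric $\hat B$. The corresponding threshold
satisfies $\gamma_j^2\asymp Ld\sigma^2/2^j$.

For the corrections we use the $l_q$-norm update of \citet{GLS01}, with $q=L$.
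Let $\varphi(\Theta)=\frac12\|\Theta\|_L^2$ for $d\times d$ matrices $\Theta$.
We need the standard smoothness bound \citep[see][]{BCL94}
\[
\varphi(\Theta+A)\le\varphi(\Theta)+\langle\nabla\varphi(\Theta),A\rangle
+\tfrac{L-1}2\|A\|_L^2
\]
and the identity $\|\nabla\varphi(\Theta)\|_{L/(L-1)}=\|\Theta\|_L$. Since
$d^{2/L}\le2$, we also have $\|A\|_L\le2\|A\|_\infty$ and
$\|\nabla\varphi(\Theta)\|_1\le2\|\Theta\|_L$.

Phase $j=0,1,2,\dots$ starts from $\Theta=0$ and repeats the following step. Put
$\hat B=\tilde B_*+\nabla\varphi(\Theta)$, and call the routine of
Lemma~\ref{lem:search} with noise level $\tau_j$. If it returns $(x,y)$, update
\[
\Theta\leftarrow\Theta+\frac{\gamma_j}{4L}\cdot\frac{xy^T+yx^T}2 .
\]
If it accepts, record $\hat B$ and begin the next phase. When the last third of
the runs is exhausted, output the most recently recorded matrix, or $\tilde B_*$
if there is none. There are at most $n$ calls, so with probability at least
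$0.99$ every completed call behaves as in Lemma~\ref{lem:search}. We work on
this event and on those of the first two steps.

Consider the potential
$F(\Theta)=\varphi(\Theta)-\langle\Theta,B_*-\tilde B_*\rangle$, whose gradient
is $-E$. By the smoothness bound, each update changes $F$ by at most
\[
-\frac{\gamma_j^2}{4L}+2L\Big(\frac{\gamma_j}{4L}\Big)^2=-\frac{\gamma_j^2}{8L}.
\]
Also $F(0)=0$, and \eqref{eq:pilot} gives
$F(\Theta)\ge\frac12\|\Theta\|_L^2-R\|\Theta\|_L\ge-R^2/2$. Phase $j$ thus makes
at most $4LR^2/\gamma_j^2$ updates. Moreover, $F\le0$ implies
$\|\Theta\|_L\le2R$, so at all times
\begin{equation}\label{eq:safe}
\|\hat B-B_*\|_1\le5R .
\end{equation}

The number of runs in phase $j$ is at most
\[
\Big(1+\frac{4LR^2}{\gamma_j^2}\Big)L^3\cdot8d\,2^j
\le C\Big(L^3d\,2^j+\frac{L^4r_2^2\,4^j}n\Big).
\]
Summing the geometric series, phases $0,\dots,j$ are all completed whenever
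\[
2^j\le\frac{cn}{L^2(Ld+r_2)} .
\]
Since $d\le4r_2$, the Run Size Condition ensures that this holds for $j=0$. For
the last completed phase, $2^j$ is therefore at least half of the right side.
Lemma~\ref{lem:search}(ii) now gives
\[
\|\hat B-B_*\|_\square\le32L^{3/2}\gamma_j\le CL^3\nu\sqrt{d(Ld+r_2)} .
\]
If $Ld\le r_2$, this is at most $CL^3\nu\sqrt{dr_2}$. If $Ld>r_2$, then
\eqref{eq:safe} gives $\|\hat B-B_*\|_\square\le5R\le CL\nu\sqrt{dr_2}$.

Finally, extend $\hat B$ by zeros and put
$\hat h(x)=x^T\tilde\beta^{(1)}+\frac12x^T\hat Bx$. By \eqref{eq:pilot},
\eqref{eq:screen} and $d\le2v$,
\[
\Lu\le\|\tilde\beta^{(1)}-\beta^{(1)}\|_1+\tfrac12\|\hat B-B\|_\square
\le C\nu\big(\sqrt L\,r_1+L^3\sqrt{vr_2}\big).
\]
The failure probabilities add up to less than $1/10$. The procedure consists of
$L+2$ linear programs and polynomially many elementary matrix operations, and
its tuning depends only on $n$, $p$ and $\sigma$. \qed

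\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et al.(2012)]{APS12}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2012).
Online-to-confidence-set conversions and application to sparse stochastic
bandits. \emph{AISTATS}.

\bibitem[Alon and Naor(2006)]{AN06}
Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's
inequality. \emph{SIAM J. Comput.} 35.

\bibitem[Arias-Castro et al.(2013)]{ACD13}
Arias-Castro, E., Cand\`es, E. and Davenport, M. (2013). On the fundamental
limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59.

\bibitem[Ball et al.(1994)]{BCL94}
Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness
inequalities for trace norms. \emph{Invent. Math.} 115.

\bibitem[Box and Wilson(1951)]{BW51}
Box, G. E. P. and Wilson, K. B. (1951). On the experimental attainment of
optimum conditions. \emph{J. R. Stat. Soc. B} 13.

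\bibitem[Cai and Low(2011)]{CL11}
Cai, T. T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials
and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

\bibitem[Cand\`es and Tao(2007)]{CT07}
Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation
when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.

\bibitem[Chipman(1996)]{Chi96}
Chipman, H. (1996). Bayesian variable selection with related predictors.
\emph{Canad. J. Statist.} 24.

\bibitem[Collier et al.(2017)]{CCT17}
Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear
and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.

\bibitem[Diakonikolas et al.(2017)]{DKS17}
Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower
bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. \emph{FOCS}.

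\bibitem[Eli\'a\v{s} et al.(2020)]{EKKL20}
Eli\'a\v{s}, M., Kapralov, M., Kulkarni, J. and Lee, Y. T. (2020).
Differentially private release of synthetic graphs. \emph{SODA}.

\bibitem[Foucart and Rauhut(2013)]{FR13}
Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser.

\bibitem[Grove et al.(2001)]{GLS01}
Grove, A., Littlestone, N. and Schuurmans, D. (2001). General convergence
results for linear discriminant updates. \emph{Machine Learning} 43.

\bibitem[Gupta et al.(2012)]{GRU12}
Gupta, A., Roth, A. and Ullman, J. (2012). Iterative constructions and private
data release. \emph{TCC}. arXiv:1107.3731.

\bibitem[Hamada and Wu(1992)]{HW92}
Hamada, M. and Wu, C. F. J. (1992). Analysis of designed experiments with
complex aliasing. \emph{J. Quality Technology} 24.

\bibitem[Hao et al.(2020)]{HLW20}
Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear
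bandits. \emph{NeurIPS}. arXiv:2011.04020.

\bibitem[Hardt and Price(2014)]{HP14}
Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with
applications. \emph{NeurIPS}.

\bibitem[Hardt and Rothblum(2010)]{HR10}
Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for
privacy-preserving data analysis. \emph{FOCS}.

\bibitem[Huang et al.(2021)]{Hua21}
Huang, B., Huang, K., Kakade, S., Lee, J., Lei, Q., Wang, R. and Yang, J.
(2021). Optimal gradient-based algorithms for non-concave bandit optimization.
\emph{NeurIPS}. arXiv:2107.04518.

\bibitem[Kapralov et al.(2015)]{KKS15}
Kapralov, M., Khanna, S. and Sudan, M. (2015). Streaming lower bounds for
approximating MAX-CUT. \emph{SODA}.

\bibitem[Lattimore and Hao(2021)]{LH21}
Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. \emph{NeurIPS}.

\bibitem[Maiti et al.(2026)]{MXJ26}
Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for
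$\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

\bibitem[O'Donnell(2014)]{OD14}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University
Press.

\bibitem[Peng and Yang(2026)]{PY26}
Peng, Y. and Yang, Q. (2026). Feedback rounds and query costs in sparse product
pure exploration. arXiv:2611.33245.

\bibitem[She et al.(2018)]{SWJ18}
She, Y., Wang, Z. and Jiang, H. (2018). Group regularized estimation under
structural hierarchy. \emph{J. Amer. Statist. Assoc.} 113.

\bibitem[Ye and Yang(2018)]{YY18}
Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation
with interactions. arXiv:1804.02482.

\bibitem[Zhang and Zhang(2014)]{ZZ14}
Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional
parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

\end{thebibliography}
\end{document}
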